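# Matrix Completion under Semialgebraic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In matrix completion under interval uncertainty, an observation confines the product of a row factor and a column factor to an interval. We let every observation impose its own system of polynomial inequalities on the two factors. For fixed rank and degree, we give an efficient approximation scheme on every sufficiently expanding pattern of observations. It satisfies, to a tolerance $\gamma$, a share of the constraints that is within $\varepsilon$ of the global optimum, in time polynomial in the input size and $\log(1/\gamma)$. The expansion required does not depend on $\gamma$, so $O(m+n)$ random observations of an $m\times n$ matrix suffice at any precision. No incoherence, conditioning, margin or noise model is assumed.

## 1 Motivation

Matrix completion asks for factors $L\in\mathbb R^{m\times r}$ and $R\in\mathbb R^{r\times n}$ whose product explains a few observed entries. Mareček, Richtárik and Takáč [17] replaced the observed values by intervals,
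$$\underline X_{ij}\le L_{i:}R_{:j}\le \overline X_{ij}.\tag{1}$$
Their guarantee for coordinate descent concerns stationarity only, and they close by suggesting constraints more general than boxes. Exact feasibility of (1) is NP-hard already for $r=1$ [12].

Global guarantees usually rest on a model for the data. Exact recovery assumes a low-rank matrix that is incoherent [4, 16, 22]. Kelner et al. [15] drop incoherence and recover most rows and columns, under noise of small Frobenius norm. Max-norm relaxations tolerate more general data, but their sample size is polynomial in the inverse precision [10]. Statistically, precision is free, as counting sign patterns shows [21], but that argument gives no efficient algorithm.

One can also view (1) as a constraint satisfaction problem. Over a fixed finite alphabet, such problems have additive approximation schemes on dense graphs and on expanders [2, 8, 11]. Discretising the factors makes the alphabet, and with it the required degree, grow with $1/\gamma$. The closest earlier work is by Cohen-Addad et al. [7], who avoid discretisation for the equalities $L_{i:}R_{:j}=X_{ij}$ when all entries are observed. Their additive scheme takes time $n^{(1/\varepsilon)^{\mathrm{poly}(r)}}$ and relies on complete bipartite subgraphs, which sparse patterns lack. They ask about other constraint satisfaction problems over the reals.

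We give an additive scheme for **all** binary polynomial constraints of bounded complexity, on patterns of **bounded degree**, with an absolute exponent in the running time (Theorem 1 in Section 3.8). Every coefficient may vary from one observation to the next and may be chosen by an adversary. Unlike [7], we allow a tolerance, which may be exponentially small, and we give no multiplicative guarantee. Two applications illustrate the added generality.

### 1.1 Collaborative Filtering with Uncertain Context

Suppose a rating is modelled by $\sum_l w_lL_{il}R_{lj}$, where $w$ describes the circumstances in which it was given and is known only to lie in a box. The robust constraint, in the sense of Soyster [20], asks that the sum lie in the rating interval for every $w$ in the box. It consists of $2^{r+1}$ quadratic inequalities whose coefficients depend on the observation. Non-negativity of the factors and unions of intervals can be added.

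### 1.2 Reconstruction from Images

Let $L_{i:}$ describe a perspective camera and $R_{:j}$ a point in space. A pixel coordinate is a ratio of two bilinear forms, so the matrix of coordinates need not have low rank. An interval for that ratio, with a positive lower bound on the depth, is still a system of polynomial inequalities. Maximising the number of satisfied constraints allows for any proportion of false matches.

## 2 The Problem

Let $\Omega$ be a finite set of observations. Each $e\in\Omega$ has a position $(i,j)$, and positions may repeat. A *line* is a row or a column. Lines without observations are discarded.

Observation $e$ carries a constraint built with "and" and "or" from $d$ inequalities
$$p_{e,l}(L_{i:},R_{:j})\ge0,\qquad l=1,\dots,d,$$
where each $p_{e,l}$ is a rational polynomial of degree at most $d$. Let $\mathrm{val}_\gamma(L,R)$ be the share of constraints that hold when every inequality is relaxed to $p_{e,l}\ge-\gamma$. The problem is
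$$\mathrm{OPT}=\max\{\mathrm{val}_0(L,R):L\in[-1,1]^{m\times r},\ R\in[-1,1]^{r\times n}\}.\tag{2}$$
Any other bound on the factors, written in binary, reduces to this one by scaling.

Write $\pi(F)$ for the share of observations in $F$, where $F$ is a set of observations or of positions. Let $\mu$ and $\nu$ be the row and column marginals of $\pi$, and let $\lambda=\mu\times\nu$.

**Assumption 1.** For all sets $S$ of rows and $T$ of columns, $\pi(S\times T)\le\Lambda\,\lambda(S\times T)+\xi$.

By the expander mixing lemma, this holds with $\Lambda=1$ if the second singular value of the degree-normalised pattern is at most $\xi$.

A quantity is *bounded* if it has a bound depending only on $r,d,\Lambda$ and the accuracy parameters at hand. Every statement below assumes that $\xi$ is small enough in terms of these parameters. Every procedure takes a bounded multiple of a fixed polynomial time.

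We first make the inequalities bilinear. Choose an integer $J$ of polynomial bit length such that moving all coordinates by at most $1/J$ within the cube changes each $p_{e,l}$ by at most $\gamma/4$. Round an optimal solution to multiples of $1/J$, obtaining row factors $u_i^*$ and column factors $v_j^*$. Let $\varphi(u)\in\mathbb R^k$ list the monomials of degree at most $d$, and put $x_i=J^d\varphi(u_i^*)$ and $y_j=J^d\varphi(v_j^*)$. For fixed $l$, compute integer matrices $a_e$ such that
$$\varphi(u)^Ta_e\,\varphi(v)\ \text{ is a positive multiple of }\ p_{e,l}(u,v)+\gamma/2.\tag{3}$$
If $p_{e,l}\ge0$ at the optimum, then $x_i^Ta_ey_j$ is a positive integer.

We therefore work with known data $a_e\in\mathbb Z^{k\times k}$ and hidden vectors $x_i,y_j\in\mathbb Z^k$, all with entries of magnitude at most $H$. We may enlarge $H$, so we assume that it exceeds any bounded quantity needed. Put $X_{ij}=x_iy_j^T$, and identify $k\times k$ matrices with $\mathbb R^D$, where $D=k^2$. Guarantees hold for every fixed choice of the hidden vectors.

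An *array* $Y$ assigns a vector $Y_{ij}\in\mathbb R^D$ to every position, and $Y_e$ is its value at the position of $e$. Its *rank* is the largest rank of its $D$ coordinate matrices. A *list* is a bounded collection of arrays of bounded rank, with rational entries of $O(\log H)$ bits.

## 3 The Method

The sign of $\langle a_e,X_e\rangle$ is hard to control because this number may be a tiny difference of large terms. We search for coordinates, given by a list of arrays, in which there is no such cancellation. We never estimate $X$ itself, which need not be identifiable.

Cancellation is measured in two dual ways. Put
$$\|z\|_e=\max\{|\langle a_e,z\rangle|,\ \|z\|_\infty/H^3\},\qquad w_{ij}(z)=|\langle z,X_{ij}\rangle|+\|z\|_\infty/H^2.$$
For lists $\mathcal Y$ and $\mathcal B$, define
$$N_e(\mathcal Y)=\min\Big\{\sum_{Y\in\mathcal Y}|t_Y|\,\|Y_e\|_e:\ X_e=\sum_Y t_YY_e\Big\},$$
$$N_e^*(\mathcal B)=\min\Big\{\sum_{B\in\mathcal B}|t_B|\,w_e(B_e):\ a_e=\sum_B t_BB_e\Big\},$$
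with $\min\emptyset=\infty$. Lists named $\mathcal Y$ always contain the $D$ constant coordinate arrays.

> **Algorithm 1**
>
> 1. Let $\mathcal Y_0$ consist of the coordinate arrays.
> 2. For $t=0,\dots,T-1$:
>    - In each of $h$ independent trials:
>      - refine $\mathcal Y_t$ to a list $\mathcal B$ (Sections 3.6 and 3.7);
>      - build a menu of arrays by a column update and a row update;
>      - build a second menu with rows and columns exchanged.
>    - Compress the $2h$ menus to a list $\mathcal Y_{t+1}$.
> 3. Return $\mathcal Y_T$.

Refinement reduces cancellation, but it lengthens the list and fails on a few observations. The updates repair those failures, and compression restores the length. Neither loss accumulates, which is why $\xi$ does not depend on the number of rounds. Progress and repair are also interleaved in [15], and our repair argument resembles the decoding of expander codes [19].

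### 3.1 Three Tools

The first tool combines the maximal-volume principle [13] with Clarkson's sampling argument [6]. Let $\Phi$ be a finite family of linear forms on $\mathbb R^q$ that includes the coordinates. Its *rays* are the cofactor vectors, or generalised cross products, of its subfamilies of size $q-1$.

**Lemma 1.**

(a) Every $z\in\mathbb R^q$ is a sum $z^1+\dots+z^q$ of multiples of $q$ independent rays, with $|\ell(z^b)|\le|\ell(z)|$ for all $b$ and all $\ell\in\Phi$.

(b) Let $|\cdot|_0,\dots,|\cdot|_s$ be i.i.d. random seminorms on $\mathbb R^q$, each a finite maximum of absolute values of linear forms. With probability at least $1-q/(s+1)$, we have $|z|_0\le q\max_{t\ge1}|z|_t$ for all $z$.

*Proof.* Among finitely many vectors, choose a basis of their span of maximal volume. By Cramer's rule, every one of the vectors has coefficients in $[-1,1]$ in this basis.

For (a), apply this to the forms $\ell/(|\ell(z)|+\delta)$. One basis $\ell_1,\dots,\ell_q$ serves along a sequence $\delta\to0$. Hence each $\ell$ equals $\sum_b t_b\ell_b$ with $|t_b\ell_b(z)|\le|\ell(z)|$. Let $z^b$ be $\ell_b(z)$ times the $b$-th vector of the dual basis.

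For (b), pool the forms of all $s+1$ seminorms. A maximal basis draws on at most $q$ of the seminorms. Each of the others is at most $q$ times the maximum of those drawn on. The claim follows by symmetry. ∎

A set of positions is *tame* if it is defined by a first-order formula over the reals, of bounded length, in boundedly many numbers attached to the row and to the column.

We use the cutting lemma [5, 18] in the following form. Given finitely many weighted linear forms on $\mathbb R^q$ and $\sigma>0$, the space is covered by $C(q,\sigma)$ *cells*, on each of which all but a share $\sigma$ of the forms have constant sign. Each cell is described by boundedly many linear equations and strict inequalities. The next lemma is a standard use of semialgebraic regularity, cf. [9].

**Lemma 2.** For every $\sigma>0$ and tame $F$, we have $\pi(F)\le\Lambda\lambda(F)+\sigma$.

*Proof.* By quantifier elimination, membership in $F$ depends on the signs of boundedly many inner products $f_i\cdot g_j$ of bounded dimension. For each of them, cut with respect to the forms $g_j$ weighted by $\nu$, and group the rows by their cells. For each group $S$, all columns $j$ outside a set of measure $\sigma/(2\Lambda)$ have $S\times\{j\}$ inside $F$ or disjoint from it. So $F$ is covered by boundedly many rectangles of total measure at most $\lambda(F)+\sigma/(2\Lambda)$. Apply Assumption 1 to each. ∎

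A *menu* offers every line boundedly many options. A *member* of the menu picks one option for each line.

We use a theorem of Jiang, Munagala and Wang [14, Theorem 1]. If voters give scores to candidates, then for every $M$ there is a committee of at most $M$ candidates such that no candidate strictly outscores the whole committee for more than a share $32/M$ of the voters.

**Lemma 3.** Let $\theta>0$.

(a) Suppose each observation accepts certain pairs of options for its row and column. One can find a member whose accepted share is within $\theta$ of the maximum.

(b) Suppose each observation scores the pairs of options in each of $h$ menus. In time polynomial in the input size and $2^h$, one can find a committee of at most $M(\theta)$ members such that no member of any menu outscores the whole committee on more than a share $\theta$. The bound $M(\theta)$ depends on $\theta$ alone.

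*Proof.* Consider one menu. Sort the observations into boundedly many classes, by their accepted pairs or by the order of their scores. Let $f$ be the density, with respect to $\lambda$, of $\pi$ restricted to one class.

As in [8, 11], we approximate $f$ within $\sigma$ in the cut norm $\max_Q|\int_Q\cdot\,d\lambda|$, where $Q$ ranges over rectangles. The algorithm of [1] finds a rectangle attaining an absolute fraction $\rho$ of this norm. Put $\omega=\rho\sigma/2$ and start with $\hat f=0$. While the algorithm finds $Q$ with $\pm\int_Q(f-\hat f)\,d\lambda\ge2\omega$, add $\pm\omega1_Q$ to $\hat f$.

Suppose this lasts $I=\lfloor\Lambda^2/\omega^2\rfloor+1$ steps. Average $f$ over the at most $4^I$ blocks generated by these rectangles, and truncate at $\Lambda$ to obtain $\tilde f$. By Assumption 1, truncation removes mass at most $4^I\xi\le\omega$. Each step therefore lowers $\|\tilde f-\hat f\|_{L^2(\lambda)}^2$ by at least $\omega^2$. This quantity starts at no more than $\Lambda^2$, a contradiction.

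Take common refinements of the row and column partitions obtained for all classes. Averaging contracts the cut norm, so every $f$ is within $2\sigma$ of its block averages. Call a member *simple* if it is constant on parts. There are boundedly many simple members.

Given any member, draw a representative of each part independently, according to $\mu$ or $\nu$, and copy its option to the whole part. Consider an event determined by the class, by the options of this member, and by those of $M_1=\lceil128/\theta\rceil$ fixed simple members. Copying changes its expected share by $O(\sigma)$, with a constant independent of the partition. Choose $\sigma$ to make this change at most $\theta/4$. Enumerating the simple members now proves (a).

For (b), use [14] and enumeration to find, in each menu, $M_1$ simple members that no simple member outscores on more than a share $\theta/4$. Then no member of that menu outscores them on more than $\theta/2$. Apply [14] again to the at most $hM_1$ members selected, with committee size $M=\lceil64M_1/\theta\rceil$. A union bound gives the share $\theta/2+32M_1/M\le\theta$. The last enumeration has $O(h^M)=O(2^h)$ cases. ∎

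### 3.2 Compression

In Algorithm 1 the members are arrays, whose value at $(i,j)$ is determined by the options of $i$ and $j$.

**Lemma 4.** Given such menus and $\theta>0$, one can select a set $\mathcal Y$ of members, of size bounded in terms of $\theta$ and $D$ alone, with the following property. For each member $Y$ of each menu, all but a share $\theta$ of the observations admit a representation
$$Y_e=\sum_{Y'\in\mathcal Y}t_{Y'}Y'_e,\qquad \sum_{Y'}|t_{Y'}|\,\|Y'_e\|_e\le2^D\|Y_e\|_e .$$

*Proof.* Define $\theta_D,\dots,\theta_1$, in this order, by
$$\theta_l=\frac{\theta}{D\,(1+\sum_{l'>l}M(\theta_{l'}))}.$$
Write $\hat Y_e=Y_e/\|Y_e\|_e$, or $0$ if $Y_e=0$. At stage $l=1,\dots,D$, observation $e$ scores $Y$ by the Euclidean distance of $\hat Y_e$ from the span of its earlier favourites $z_1,\dots,z_{l-1}$. Apply Lemma 3(b) with $\theta_l$. Let $z_l$ be the best normalised value for $e$ in this committee, and let $\delta_l$ be its score. Output the union of the committees.

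Fix $Y$. For all but a share $\theta$ of the observations, at no stage $l$ does $Y$, or a member of a later committee, score above $\delta_l$. For such an observation, discard the favourites from the first zero score onwards. The remaining ones span a space containing $\hat Y_e$.

Along their $l$-th Gram–Schmidt direction, $z_l$ has component $\delta_l$, while $\hat Y_e$ and the later favourites have components of magnitude at most $\delta_l$. So the coefficients of $\hat Y_e$ satisfy $|t_l|\le1+\sum_{l'>l}|t_{l'}|$. Their magnitudes sum to less than $2^D$. ∎

### 3.3 Column Update

Fix a list $\mathcal B$ and draw $g$ *anchor* rows from $\mu$. For each anchor $i'$, column $j$ and $B\in\mathcal B$, rescale $B_{i'j}$ to have maximum norm one, unless it is zero. Round its entries to multiples of $1/(2DH^4)$, obtaining $\tilde B_{i'j}$. Let $\Phi_j$ consist of the coordinates of $\mathbb R^k$ and all the forms $z\mapsto x_{i'}^T\tilde B_{i'j}z$.

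These forms involve hidden vectors. However, each ray $z$ of $\Phi_j$ is a *known* polynomial, of degree at most $k-1$, in the $gk$ hidden coordinates of the anchors. Let $c_i\in\mathbb R^q$ be the tensor product of $x_i$ with the vector of all monomials of degree at most $k-1$ in those coordinates. Then
$$x_iz^T=Wc_i\quad\text{for all rows }i,$$
where $W$ is a known $D\times q$ matrix. The options of column $j$ are these matrices $W$, one for each ray. The dimension $q$ depends only on $g$ and $k$.

For the analysis, split $y_j=\sum_{b=1}^ky_j^b$ by Lemma 1(a) applied to $\Phi_j$. Then $\|y_j^b\|_\infty\le H$, and $x_i(y_j^b)^T$ is a multiple of $W_j^bc_i$ for some option $W_j^b$.

**Lemma 5.** Let $\sigma>0$. Outside a set of expected share at most $\Lambda k/(g+1)+\sigma$,
$$|x_i^Ta_ey_j^b|\le k\,N_e^*(\mathcal B)\quad\text{for all }b.$$

*Proof.* Put $|z|_{ij}=\max_B|x_i^TB_{ij}z|/w_{ij}(B_{ij})$, ignoring zero values of $B_{ij}$. If $i'$ is an anchor and $\|B_{i'j}\|_\infty=1$, the splitting and the rounding give
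$$|x_{i'}^TB_{i'j}y_j^b|\le|x_{i'}^TB_{i'j}y_j|+H^{-2}.$$
Thus $|y_j^b|_{i'j}\le1$. By Lemma 1(b), the set of positions with $\max_b|y_j^b|_{ij}>k$ has expected $\lambda$-measure at most $k/(g+1)$. This set is tame, so Lemma 2 applies. Outside it, expand $a_e$ as in the definition of $N_e^*$. ∎

### 3.4 Row Update

Each row draws $s$ of its own observations, independently and uniformly. Choose options for their columns. Each drawn observation $e$, with chosen option $W$, supplies the form $c\mapsto\langle a_e,Wc\rangle$ and the $D$ coordinates of $Wc$. Add the coordinates of $c\in\mathbb R^q$. The resulting family has at most $n_0=2^{s(D+1)+q}$ rays, indexed by subfamilies.

The options of the row are all these rays, over all choices of the column options. A row option $c$ and a column option $W$ give the value $Wc$. Every member has rank at most $q$. Its entries have $O(\log H)$ bits, with a constant independent of $\mathcal B$.

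**Lemma 6.** There are at most $kn_0$ members such that, outside a set of expected share at most $kq/(s+1)$, one can write $X_e=\sum_Y t_YY_e$ over these members with
$$\sum_Y|t_Y|\,\|Y_e\|_e\le q^2\sum_b\|x_i(y_j^b)^T\|_e .$$

*Proof.* Fix $b$ and let each column pick $W_j^b$. For each index of a subfamily, let every row pick the corresponding ray. This gives at most $n_0$ members.

In row $i$, consider the seminorms $|c|_e=\|W_j^bc\|_e/\|W_j^bc_i\|_e$. If the denominator vanishes, then so does $x_i(y_j^b)^T$, and we take the zero seminorm. Lemma 1(a) splits $c_i$ into $q$ multiples of rays, each of seminorm at most one at the drawn observations. By Lemma 1(b), they all have seminorm at most $q$ at a random observation of the row, except with probability $q/(s+1)$. Sum over the $q$ pieces and over $b$. ∎

### 3.5 Convergence Analysis

A *tolerance* is a function $\psi:\Omega\to[1/4,\infty]$. For $e$ at position $(i,j)$, put $|z|_e^\psi=|x_i^Ta_ez|/\psi_e$.

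Fix an integer $s_0$, and draw $e_1,\dots,e_{s_0}$ independently and uniformly from column $j$. We call $e$ *$K$-protected in its column* if, with probability at least $1/2$,
$$|z|_e^\psi\le K\max\big\{\|z\|_\infty/H^2,\ |z|_{e_1}^\psi,\dots,|z|_{e_{s_0}}^\psi\big\}\quad\text{for all }z.\tag{4}$$
Protection in the row is defined in the same way, using $|z^Ta_ey_j|/\psi_e$. A tolerance is *stable* if every observation is $2k$-protected in both of its lines.

**Proposition 1.** For all $s_0$ and $\eta>0$ there is $\kappa>0$ with the following property. Let $\psi^0,\dots,\psi^T$ be stable, with $T=O(\log H)$, $\psi^0\ge H^5$ and $\psi^{t+1}\ge\psi^t/2$. Suppose that, given any list $\mathcal Y$ and any $\tau>0$, the refinement in round $t$ returns a list $\mathcal B$ with
$$\mathbf E\,\pi\{N_e(\mathcal Y)\le\psi_e^t,\ \ N_e^*(\mathcal B)>\kappa\psi_e^t\}\le\tau .\tag{5}$$
Then, with probability at least $1-\eta$, Algorithm 1 achieves $N_e(\mathcal Y_T)\le\psi_e^T$ outside a share $\eta$.

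*Proof.* Choose the parameters in the following order:

- $\zeta=\min\{\eta,\,1/(600\Lambda s_0^2)\}$ and $\tau=\zeta/100$;
- $g$ and $\sigma$, and then $s$, so that the expected shares in Lemmas 5 and 6 are at most $\tau$;
- $\theta=\zeta/(8kn_0)$ and $\kappa=1/(2^{D+2}q^2k^3)$.

These choices bound the size, rank and bit length of $\mathcal Y_t$ independently of $t$. The size of $\mathcal B$ affects only the running time and the required $\xi$.

We maintain the invariant $\pi\{N_e(\mathcal Y_t)>\psi_e^t\}\le\zeta$. It holds at $t=0$, since $N_e(\mathcal Y_0)\le DH^3$.

Call a trial successful if the exceptional share in (5) is at most $\zeta$ and, for both menus, the exceptional shares in Lemmas 5 and 6 are at most $\zeta$ and $\zeta/8$ respectively. By Markov's inequality this has probability at least $1/2$. With $h=\lceil\log_2(T/\eta)\rceil$, every round has a successful trial, except with probability $\eta$.

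Consider the first menu of a successful trial, and write $\psi=\psi^t$. By the invariant, (5) and Lemma 5, all but a share $3\zeta$ of the observations are *good*, meaning that $|y_j^b|_e^\psi\le k\kappa$ for all $b$. Call a column *lost* if more than a proportion $1/(4s_0)$ of its observations are not good. The lost columns have measure at most $12s_0\zeta$.

In any other column, $s_0$ random observations are all good with probability at least $3/4$. So *every* observation in that column satisfies (4), with $K=2k$, for some tuple of good observations. Since $\|y_j^b\|_\infty\le H$ and $H$ is large, this gives
$$\|x_i(y_j^b)^T\|_e\le2k^2\kappa\,\psi_e\quad\text{for all }b.$$
Lemmas 6 and 4 now yield
$$N_e(\mathcal Y_{t+1})\le2^Dq^2\cdot k\cdot2k^2\kappa\,\psi_e=\psi_e/2\le\psi_e^{t+1}$$
in all these columns, outside a share $\zeta/8+kn_0\theta=\zeta/4$.

The second menu does the same for rows that are not lost. By Assumption 1, the observations whose row and column are both lost have share at most $\Lambda(12s_0\zeta)^2+\xi\le\zeta/2$. The invariant is preserved. ∎

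### 3.6 Additive Data

General refinement needs to learn orders of magnitude, and their logarithms lead to a special case. Call a matrix *additive* if its entries are $\alpha_i+\beta_j$ for integers $\alpha_i,\beta_j$. Let $A_e$ be known integers and let $P_{ij}=\alpha_i+\beta_j$ be hidden, with $|A_e|,|\alpha_i|,|\beta_j|\le H$. Put
$$x_i=\begin{pmatrix}\alpha_i\\1\end{pmatrix},\quad y_j=\begin{pmatrix}1\\\beta_j\end{pmatrix},\quad a(z)=\begin{pmatrix}1&0\\-z&1\end{pmatrix},\quad a_e=a(A_e).$$
Then $\langle a_e,X_e\rangle=P_e-A_e$.

For an array $Y$ with coordinate matrices $Y^{11},\dots,Y^{22}$, let $\bar Y=(Y^{11}+Y^{22})/Y^{21}$ entrywise, with value $0$ where the denominator vanishes. Where it does not vanish, $|\langle a_e,Y_e\rangle|=|Y_e^{21}|\,|\bar Y_e-A_e|$. Since $X^{21}=1$, every representation of $X_e$ has $\sum_Y|t_YY_e^{21}|\ge1$. Hence
$$\min_{Y\in\mathcal Y}|\bar Y_e-A_e|\le N_e(\mathcal Y).\tag{6}$$
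Let $[Y]$ be $\bar Y$ rounded entrywise to the nearest integer in $[-2H,2H]$, with ties rounded up.

**Lemma 7.** Given $\mathcal Y$, an integer $K\ge1$ and $\eta>0$, one can compute boundedly many additive matrices $Z$, with entries of magnitude at most $5H$, such that the following holds outside an expected share $\eta$. If $|[Y]_e-P_e|\le K(P_e-A_e)$ for some $Y\in\mathcal Y$, then $A_e\le Z_e\le P_e$ for some $Z$.

*Proof.* Treat each $V=[Y]$ separately. Draw boundedly many anchor rows from $\mu$, and $s$ observations in each row. For each anchor $i_0$ and each $t\le s$, output
$$Z_{ij}=A_{e'}-V_{i_0j'}+V_{i_0j},$$
where $e'$, at position $(i,j')$, is the $t$-th observation drawn in row $i$. Do the same with rows and columns exchanged.

For the analysis, put $\Delta=V-P$ and take a small $b>0$. Choose boundedly many integer thresholds, including the extreme values of $|\Delta|$, so that $|\Delta|$ falls in each open gap between consecutive thresholds with $\lambda$-measure at most $b^2$. Let $\delta_j$ be the least threshold $\delta$ with $\mu\{i:|\Delta_{ij}|\le\delta\}\ge b$. Define $\delta'_i$ similarly for rows.

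Consider the positions with $|\Delta_{ij}|<\min\{\delta'_i,\delta_j\}$. Apart from measure $2b$, they have $\delta'_i=\delta_j$, with $|\Delta_{ij}|$ in the gap just below this threshold. Let $\mu_\delta$ and $\nu_\delta$ be the measures of the rows and columns with threshold $\delta$. The positions in question thus have measure at most
$$2b+\sum_\delta\min\{b^2,\mu_\delta\nu_\delta\}\le2b+b\sum_\delta\sqrt{\mu_\delta\nu_\delta}\le3b .$$
They form a tame set, because comparing $V$ with an integer amounts to comparing $\bar Y$ with a half-integer. By Lemma 2 we may discard them.

By symmetry, consider an observation that satisfies the hypothesis and has $|\Delta_e|\ge\delta:=\delta_j$. Then $P_e-A_e\ge\delta/K$. With enough anchors, except with small probability, some anchor $i_0$ has $|\Delta_{i_0j}|\le\delta$. Classify these observations by the first such anchor, by $\delta$, and by which of $2K$ equal subintervals of $[-\delta,\delta]$ contains $\Delta_{i_0j}$. There is a bounded number $C$ of classes, independent of $s$.

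Among $s+1$ observations of a row, at most one per class strictly maximises $A_e-V_{i_0j}$ in its class. So, except with probability $C/(s+1)$, some drawn $e'$ in the class of $e$ has $A_{e'}-V_{i_0j'}\ge A_e-V_{i_0j}$. The corresponding $Z$ satisfies $Z_e\ge A_e$ and
$$Z_e-P_e=(A_{e'}-P_{e'})+\Delta_{i_0j}-\Delta_{i_0j'}\le-\delta/K+\delta/K=0.\qquad∎$$

**Lemma 8.** For every $\eta>0$ one can compute boundedly many additive matrices, with entries of magnitude at most $5H$, such that the following holds outside an expected share $\eta$. If $A_e=P_e$, then one of them equals $A_e$ at $e$.

*Proof.* Take a small $b>0$ and start with $G=\{e:A_e=P_e\}$. Repeatedly remove from $G$ its observations in any line where they form a proportion below $b$. This removes a share of at most $2b$. Put $\psi^t=\max\{2^{-t}H^5,1/4\}$ on $G$, and $\psi^t=\infty$ elsewhere.

For $e\in G$, the vector $x_i^Ta_e=(-\beta_j,1)$ depends only on the column, and $a_ey_j=(1,-\alpha_i)^T$ depends only on the row. Hence every $\psi^t$ is stable with $s_0=\lceil1/b\rceil$.

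In round $t$, let $\psi$ be the known finite value of $\psi^t$. Let $\mathcal B$ contain the coordinate array $E^{21}$ and, for $Y\in\mathcal Y$ and integers $|l|\le4/\kappa+1$, the arrays
$$Y^{21}\,a(l\kappa\psi/4)-(Y^{11}+Y^{22})E^{21}.$$
They have bounded rank, and they equal $Y^{21}a(\bar Y+l\kappa\psi/4)$ wherever $Y^{21}\ne0$.

Let $e\in G$ have $N_e(\mathcal Y)\le\psi$. By the proof of (6), one of these arrays is a nonzero multiple of $a(z)$ at $e$, with $|z-A_e|\le\kappa\psi/4$. The identity $a_e=a(z)+(z-A_e)E^{21}$ gives
$$N_e^*(\mathcal B)\le\kappa\psi/2+(H+\kappa\psi/2)/H^2\le\kappa\psi .$$
Thus (5) holds. Run Algorithm 1 until the tolerance on $G$ is $1/4$. By Proposition 1 and (6), some $[Y]$ equals $P$ at each observation of $G$, outside an arbitrarily small expected share. Apply Lemma 7. ∎

### 3.7 General Data

**Lemma 9.** Let $\Gamma$ be a matrix of rank at most $q$, with rational entries of $O(\log H)$ bits, and let $\tau>0$. There exist boundedly many additive matrices, with parameters of magnitude $O(\log H)$, such that the following holds outside a share $\tau$. If $\Gamma_e\ne0$, then one of them is within $c_0=\lceil\log_2q\rceil+2$ of $\log_2|\Gamma_e|$.

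*Proof.* Write $\Gamma_{ij}=f_i\cdot z_j$ with vectors in $\mathbb Q^q$ of $O(\log H)$ bits. Draw $g$ rows from $\mu$. Split every $z_j$ by Lemma 1(a), using the coordinates and the drawn forms $f_i$.

Apply Lemma 1(b) to the seminorms $|f_i\cdot z|/|\Gamma_{ij}|$, taken as zero when $\Gamma_{ij}=0$. For some draw, outside a tame set of $\lambda$-measure at most $q/(g+1)$, every nonzero $\Gamma_{ij}$ satisfies
$$|\Gamma_{ij}|/q\le\max_b|f_i\cdot z_j^b|\le q|\Gamma_{ij}|.$$
The rays do not depend on $j$. So each $f_i\cdot z_j^b$ is an entry of one of boundedly many rank-one matrices, indexed by $b$ and a ray. Take the floors of the binary logarithms of the magnitudes of their factors, using $0$ for a zero factor. Finish with Lemma 2. ∎

**Lemma 10.** Given $\mathcal Y$ and $\kappa',\tau\in(0,1)$, one can compute a list $\mathcal B$ such that the following holds outside an expected share $\tau$. There are $B^1,\dots,B^D\in\mathcal B$, forming a basis at $e$, with
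$$a_e=\sum_{l=1}^Dt_lB_e^l,\qquad \sum_l\|t_lB_e^l\|_\infty\le2DH,\qquad |t_l\langle B_e^l,X_e\rangle|\le\kappa'N_e(\mathcal Y)\ \ \text{for }l\ge2 .$$
The rank bound for $\mathcal B$ does not depend on $\kappa'$ or $\tau$.

*Proof.* Let $\mathcal Y^*$ consist of the positionwise cofactor vectors of $D-1$ arrays of $\mathcal Y$. Their coordinates are polynomials in matrices of bounded rank, so $\mathcal Y^*$ is a list. Split $a_e$ by Lemma 1(a), using the forms $\langle\cdot,Y_e\rangle$ for $Y\in\mathcal Y$. This gives $a_e=\sum_l t_lB_e^l$ in a basis from $\mathcal Y^*$, with
$$\|t_lB_e^l\|_\infty\le H,\qquad |t_l\Gamma_e^l|\le N_e(\mathcal Y),\qquad\text{where }\Gamma^l=\langle B^l,X\rangle .$$

The algorithm treats every ordered $D$-tuple from $\mathcal Y^*$ and every $l\ge2$. Where the tuple is a basis, it can compute the coefficients of $a_e$. It sets $A_e=\lfloor\log_2|t_l/t_1|\rfloor$, or $0$ where this is undefined, and runs Lemma 8 with $O(\log H)$ in place of $H$. It outputs $\mathcal Y^*$ and all arrays
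$$B'=B^1+\sum_{l\ge2}\omega_l\,2^{Z^l}B^l .$$
Here each $Z^l$ comes from the corresponding run, each $\omega_l$ is a multiple of $\kappa'$ in $[-2,2]$, and operations are positionwise. Since $2^{Z^l}$ has rank one, the claim about ranks follows.

Call an index $l$ *large* if $|t_l\Gamma_e^l|>\kappa'N_e(\mathcal Y)$. If none is large, we are done. Otherwise order the basis so that $1$ is large. For each large $l$, the ratio $|t_l/t_1|$ is within a factor $1/\kappa'$ of $|\Gamma_e^1/\Gamma_e^l|$.

The matrices $\Gamma^l$ have bounded rank. By Lemma 9, outside a small share, $A_e$ therefore equals the entry at $e$ of one of boundedly many additive matrices: a difference of two matrices from that lemma, plus a bounded integer. These matrices are fixed before Lemma 8 is run. If its error is small enough, a union bound shows that we may take $Z_e^l=A_e$ for every large $l\ge2$, outside an expected share $\tau$.

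For these $l$, choose $\omega_l$ with $|t_l-t_1\omega_l2^{Z_e^l}|\le\kappa'|t_l|$. For the others take $\omega_l=0$. Replacing $B^1$ by $B'$ gives the required bound for each $l\ge2$. Those terms still have norm at most $H$, so the first term has norm at most $DH$. ∎

The next proof constructs the tolerances. They are used only in the analysis, and they take the place of an incoherence assumption.

**Proposition 2.** For every $\eta>0$ there is a bounded $K$ such that one can compute a list $\mathcal Y$ with
$$N_e(\mathcal Y)\le K\big(|\langle a_e,X_e\rangle|+1\big)$$
outside an expected share $4\eta$.

*Proof.* Choose $s_0\ge4k/\eta$, take $\kappa$ from Proposition 1, and put $f_e=1+2|\langle a_e,X_e\rangle|/\kappa$.

Call an observation *slack* for a tolerance if it is $k$-protected in both of its lines. By Lemma 1(b) and Markov's inequality, for any tolerance all but a share $4k/(s_0+1)\le\eta$ of the observations are slack.

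Start with $\psi^0\equiv H^5$. This is stable, because $|x_i^Ta_ez|\le DH^2\|z\|_\infty$, and likewise for rows. Obtain $\psi^{t+1}$ by halving $\psi^t$ at every slack observation with $\psi_e^t\ge2f_e$.

Halving can only increase the maximum in (4). It doubles the left side only at observations that were $k$-protected. Hence every $\psi^t$ is stable, and $\psi^t\ge f$.

No observation is halved more than $5\log_2H$ times. As long as more than a share $2\eta$ has $\psi_e^t\ge2f_e$, at least a share $\eta$ is halved in each step. So for $T=\lfloor5\log_2H/\eta\rfloor+1$ we have $\psi^T<2f$ outside a share $2\eta$.

Refine by Lemma 10 with $\kappa'=\kappa/(8D)$. Where that lemma succeeds and $N_e(\mathcal Y)\le\psi_e^t$,
$$N_e^*(\mathcal B)\le|\langle a_e,X_e\rangle|+2D\kappa'\psi_e^t+2D/H\le\kappa\psi_e^t .$$
This is (5), and Proposition 1 completes the proof. ∎

### 3.8 The Final Step

We now remove the remaining cancellation. The outcome is that most of the given inequalities are implied by inequalities from a list.

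**Proposition 3.** For every $\eta>0$ one can compute a list $\mathcal C$ such that the following holds outside an expected share $\eta$. If $\langle a_e,X_e\rangle>0$, then
$$a_e\in\operatorname{cone}\{C_e:\ C\in\mathcal C,\ \langle C_e,X_e\rangle\ge0\}.\tag{7}$$

*Proof.* First consider additive data. If $A_e<P_e$, then $P_e-A_e\ge1$. Proposition 2 and (6) then give $|[Y]_e-P_e|\le(4K+2)(P_e-A_e)$ for some $Y$, outside a small expected share. Lemma 7 therefore yields the following fact.

> $(*)$ One can compute boundedly many additive matrices such that, outside an arbitrarily small expected share, $A_e<P_e$ implies $A_e\le Z_e\le P_e$ for one of them.

Return to general data. Each step below has an exceptional share that can be made arbitrarily small once the preceding lists are fixed.

Let $v=\langle a_e,X_e\rangle\ge1$. Proposition 2 gives $N_e(\mathcal Y)\le2Kv$. Let $c_0$ be the constant of Lemma 9 for the matrices $\langle B,X\rangle$, where $B$ comes from Lemma 10. It does not depend on $\kappa'$, so we may apply Lemma 10 with $\kappa'=2^{-4c_0-4}/(KD)$. Close $\mathcal B$ under negation, so that all $t_l\ge0$. With $\Gamma^l=\langle B^l,X\rangle$, we obtain
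$$t_l|\Gamma_e^l|\le2^{-4c_0-3}v/D\quad(l\ge2),\qquad t_1\Gamma_e^1\ge v/2 .$$

Let $I$ be the set of indices with $t_l\Gamma_e^l<0$. For $l\in I$, the ratio $\Gamma_e^1/|\Gamma_e^l|$ is at least $2^{4c_0+2}$ times $Dt_l/t_1$. By Lemma 9, one of boundedly many hidden additive matrices $P$ satisfies
$$\log_2\frac{\Gamma_e^1}{|\Gamma_e^l|}-4c_0\le P_e\le\log_2\frac{\Gamma_e^1}{|\Gamma_e^l|}.$$
Hence the known integer $A_e=\lceil\log_2(Dt_l/t_1)\rceil$ is less than $P_e$.

Run $(*)$ on these integers for every tuple from $\mathcal B$ and every $l$, with $A_e=0$ where undefined. This supplies matrices $Q^l=2^{Z^l}$ with
$$Dt_l/t_1\le Q_e^l\le\Gamma_e^1/|\Gamma_e^l|\qquad(l\in I).$$
Let $\mathcal C$ consist of $\mathcal B$ and all arrays $B^1+2^ZB^l$ from these runs. Then
$$a_e=\sum_{l\in I}\frac{t_l}{Q_e^l}\big(B_e^1+Q_e^lB_e^l\big)+\Big(t_1-\sum_{l\in I}\frac{t_l}{Q_e^l}\Big)B_e^1+\sum_{l\ge2,\ l\notin I}t_lB_e^l .$$
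All coefficients are non-negative. Every vector with a positive coefficient has non-negative inner product with $X_e$. ∎

To recover actual factors we use two standard facts. A first-order formula of bounded length with rational coefficients can be decided in time polynomial in their bit length, and an algebraic witness of bounded degree can be found and approximated in polynomial time [3]. The sets defined by such a formula, as its parameters vary, have bounded VC dimension. By the $\varepsilon$-net theorem, a bounded random sample therefore meets all of those of measure at least $\eta$, with probability at least $1-\eta$ [18].

**Theorem 1.** *For all $r,d,\Lambda$ and $\varepsilon>0$ there are constants $\xi>0$ and $C$, and a randomised algorithm, with the following property. Given $\gamma\in(0,1)$ and any instance of (2) that satisfies Assumption 1, it returns rational $L\in[-1,1]^{m\times r}$ and $R\in[-1,1]^{r\times n}$ such that, with probability at least $1-\varepsilon$,*
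$$\mathrm{val}_\gamma(L,R)\ge\mathrm{OPT}-\varepsilon .$$
*Its running time is at most $C\,(\text{input size}+\log(1/\gamma))^{c}$, where $c$ is an absolute constant.*

*Proof.* Put $\eta=\varepsilon^2/(d+6)$. Apply Proposition 3 to the data (3) for each $l\le d$, and let $\mathcal C$ be the union of the lists. For $C\in\mathcal C$, factorise its coordinate matrices to obtain
$$\varphi(u)^TC_{ij}\,\varphi(v)=f_C(i,u)\cdot g_C(j,v).\tag{8}$$
The vectors $f_C$ and $g_C$ have bounded dimension, and their entries are known polynomials in $u$ and $v$ respectively.

For the analysis, take for each $C$ a cutting for the forms $g_C(j,v_j^*)$, weighted by $\nu$. Collect the coefficients of all the cells in a vector $\vartheta^*$ of bounded length. Any vector $\vartheta$ of that length describes a system of cells with the same labels.

Given $\vartheta$, define the *type* of $(i,u)$ as the set of labels of cells that contain the corresponding $f_C(i,u)$. Define the type of $(j,v)$ as the set of labels of cells on which the corresponding $g_C(j,v)$ is non-negative. For every $\vartheta$, if the two types share a cell belonging to $C$, then (8) is non-negative.

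Call the types of $(i,u_i^*)$ and $(j,v_j^*)$ under $\vartheta^*$ the *hidden types*. For them the converse holds, unless the form of column $j$ has non-constant sign on the cell of row $i$. With fine enough cuttings, Lemma 2 shows that the converse holds for all $C$ outside a share $\eta$.

Call a line *realisable* for $\vartheta$ if some vector in $[-1,1]^r$ gives it its hidden type under $\vartheta$. This condition is a formula of bounded length. Draw a bounded sample of rows from $\mu$ and of columns from $\nu$. Except with probability $2\eta$, every $\vartheta$ for which the sampled lines are realisable leaves at most measure $\eta$ of the rows, and of the columns, unrealisable.

The algorithm tries every assignment of types to the sampled lines. For each assignment it finds a vector $\vartheta$ under which those types can be attained, if there is one. For the correct assignment there is one, namely $\vartheta^*$. It then forms a menu. Each line is offered one vector for each type it can attain under $\vartheta$, rounded within the cube to a rational vector at distance at most $1/J$ in each coordinate. The algorithm maximises $\mathrm{val}_\gamma$ over each menu by Lemma 3(a), with accuracy $\eta$, and returns the best member found.

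For the correct assignment, consider the member in which every realisable line takes its hidden type. Take an observation outside all the exceptional sets, and an inequality of it that holds at the optimum. Before rounding, (8) is non-negative for every $C$ that occurs in (7). Hence $\varphi(u)^Ta_e\varphi(v)\ge0$, which by (3) means $p_{e,l}\ge-\gamma/2$. After rounding, $p_{e,l}\ge-\gamma$.

Constraints use only "and" and "or". So this observation is satisfied to tolerance $\gamma$ whenever the optimum satisfies it. Adding the losses gives
$$\mathbf E\,(\mathrm{OPT}-\mathrm{val}_\gamma)_+\le(d+6)\eta=\varepsilon^2,$$
and Markov's inequality proves the guarantee.

Finally, $\log H$ is polynomial in the input size and $\log(1/\gamma)$. Each run of Algorithm 1 has $O(\log H)$ rounds, with $2^h=O(\log H)$, and runs are nested at most two deep. All other enumerations are bounded. ∎

## 4 Consequences and a Discussion

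The output consists of factors of exactly the prescribed size, so it generalises to unseen constraints.

**Corollary 1.** *For all $r,d,\varepsilon$ there is $C$ with the following property. Draw $C(m+n)$ independent observations from any distribution under which the row and the column are independent. With probability at least $1-\varepsilon$, the algorithm returns factors that satisfy a fresh observation, to tolerance $\gamma$, with probability at least*
$$\sup_{L,R}\ \mathbf{Prob}\big((L,R)\text{ satisfies the observation}\big)-\varepsilon,$$
*where the supremum is over the domain of (2).*

*Proof.* By Hoeffding's inequality and a union bound over $2^{m+n}$ rectangles, all their empirical shares are within $\xi/3$ of their probabilities, with probability close to one. This gives Assumption 1 with $\Lambda=1$.

By Warren's bound [18], used as in [21], $dN$ polynomials of degree $d$ in $r(m+n)\le N$ variables have at most $\big(O(d^2N/(r(m+n)))\big)^{r(m+n)}$ sign patterns. So the sets of observations satisfied by a pair of factors, exactly or to tolerance $\gamma$, form classes of VC dimension $O(m+n)$. Uniform convergence and Theorem 1, each with accuracy $\varepsilon/3$, finish the proof. Unobserved lines receive the zero vector. ∎

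The division into rows and columns is not essential either.

**Corollary 2.** *Theorem 1 holds for variables $z_1,\dots,z_n\in[-1,1]^r$ with constraints on the edges of an undirected graph, provided that all non-trivial eigenvalues of its normalised adjacency matrix lie in $[-\xi,\xi]$.*

*Proof.* List each edge in both orders, so that $\mu=\nu$ and Assumption 1 holds, and take $u_i^*=v_i^*$. In the proof of Theorem 1, let the type of a vertex be the pair of its row and column types, attained by a single vector.

In Lemma 3(a), row $i$ and column $i$ must now pick the same option. Use one partition for both sides, refined so that every part is a singleton or has measure at most $\sigma$. The copying argument is unchanged, except on the diagonal blocks of parts that are not singletons. By Assumption 1 these have share $O(\sigma)$. ∎

This covers, for instance, embedding in a fixed dimension from distance intervals, and synchronisation over the orthogonal group of a fixed dimension, with any proportion of outliers.

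Two restrictions in Theorem 1 are unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Every binary constraint over a fixed alphabet is a disjunction of inequalities $-(u-a)^2-(v-b)^2\ge0$. By the PCP theorem, some assumption on the pattern is therefore needed. Padding with trivial constraints shows that $\varepsilon$ cannot be zero, even on the complete pattern.

## 5 Conclusions

On expanding patterns, matrix completion under interval uncertainty can be solved to near-global optimality at any precision. The same is true when the intervals are replaced by arbitrary polynomial constraints of bounded complexity. Three questions remain:

- **Size of the constants.** The proof gives very large values of $C$ and $1/\xi$, so the method is not a practical one. The least degree that permits a polynomial-time algorithm is unknown.
- **Exact constraints.** We do not know whether the tolerance $\gamma$ can be removed on sparse patterns.
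- **Higher arity.** Comparisons between entries, and tensor completion, lead to constraints on three or more factors.

## References

1. N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
2. B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
3. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
4. E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
5. B. Chazelle, J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 1990.
6. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
7. V. Cohen-Addad, C. Fan, S. Ghoshal, E. Lee, A. de Mesmay, A. Newman, T. C. Wang. A PTAS for $\ell_0$-low rank approximation: solving dense CSPs over reals. arXiv:2311.00892.
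8. A. Coja-Oghlan, C. Cooper, A. Frieze. An efficient sparse regularity concept. *SIAM J. Discrete Math.*, 2010.
9. J. Fox, M. Gromov, V. Lafforgue, A. Naor, J. Pach. Overlap properties of geometric expanders. *J. Reine Angew. Math.*, 2012.
10. R. Foygel, N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. arXiv:1102.3923.
11. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
12. N. Gillis, Y. Shitov. Low-rank matrix approximation in the infinity norm. *Linear Algebra Appl.*, 2019.
13. S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 2001.
14. Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. arXiv:1910.14008.
15. J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661.
16. R. Keshavan, A. Montanari, S. Oh. Matrix completion from a few entries. arXiv:0901.3150.
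17. J. Mareček, P. Richtárik, M. Takáč. Matrix completion under interval uncertainty. arXiv:1408.2467.
18. J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
19. M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 1996.
20. A. Soyster. Convex programming with set-inclusive constraints and applications to inexact linear programming. *Oper. Res.*, 1973.
21. N. Srebro, N. Alon, T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*, 2004.
22. H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
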